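\documentclass[10pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\re}{Re}

\title{Computing the Capacity of Multiple Access Channels at High Precision:\\ Tight Bounds under the Exponential Time Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The capacity region of a discrete multiple access channel (MAC) has a single-letter formula, but this formula is hard to evaluate. For two senders with $n$-letter inputs and inverse-cubic precision, the exponential time hypothesis (ETH) is known to rule out time $2^{o(n)}$, while searching a net of input distributions takes time $2^{O(n\log n)}$. We close this gap and find that neither bound is tight. First, we construct channels with $n\poly(\log n)$ outputs which show that, under ETH, computing the sum capacity to precision $n^{-a}$ requires time $2^{\Omega(n\log\log n)}$ for every fixed $a>2$. Second, we give an algorithm that matches this bound, up to a constant in the exponent and a polynomial factor in the description length of the channel. Both results extend to testing whether a rate pair is achievable, and to $L\geq a\log n$ bits of precision, where the bounds read $L^{\Theta(n)}$ under mild regularity conditions on $L$. Finally, we consider a MAC with any number of binary-input senders, given as a table of length $|N|$. Under ETH, computing its sum capacity to precision $1/|N|$ takes time $|N|^{\Theta(\log\log|N|)}$.
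\end{abstract}

\section{Introduction}

A capacity formula is useful to the extent that it can be evaluated. For one sender and one receiver, Shannon's formula \cite{Sha48} is a concave maximization, which the algorithm of Arimoto \cite{Ari72} and Blahut \cite{Bla72} solves efficiently. For a multiple access channel (MAC), the formula of Ahlswede \cite{Ahl71} and Liao \cite{Lia72} ranges over product distributions, and concavity is lost. This has led to convex relaxations \cite{CPFV10} and to methods for special families, such as two senders with binary inputs \cite{BW09}.

Leditzky, Alhejji, Levin and Smith \cite{LALS20} showed that the difficulty is inherent. By encoding a non-local game in a MAC with $O(n)$ input letters, they proved that computing the sum capacity to precision of order $n^{-3}$ is NP-hard, and that the exponential time hypothesis (ETH) excludes time $2^{o(n)}$. They compared this with a search over a net of $2^{\Theta(n\log n)}$ input distributions, and argued that such a search is close to optimal. Seshadri, Leditzky, Siddhu and Smith \cite{SLSS23} later gave a grid search that is quasi-polynomial at fixed precision. At inverse-cubic precision, the bounds $2^{\Omega(n)}$ and $2^{O(n\log n)}$ are, to our knowledge, still the best known.

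In this work, we determine how far each of them can be moved. First, we raise the ETH lower bound to $2^{\Omega(n\log\log n)}$. Second, we show that it cannot be raised further, by giving an algorithm with the same order of exponent. These are instances of a general trade-off: above a threshold of slightly more than $2\log n$ bits, $L$ bits of precision cost time $L^{\Theta(n)}$. Finally, we show that under ETH the problem for many binary senders, at precision inverse in the size of the channel table, is superpolynomial, but only by a factor $\log\log$ in the exponent.

The improved lower bound needs a different source of hardness. Whether a game channel of \cite{LALS20} can be used perfectly is decidable in time $2^{O(n)}$, by listing all deterministic strategies. Our channels instead store several bits of a satisfying assignment in each input probability, and use the logarithm in the entropy to read them out.

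\section{Results}

\subsection{Hiding a Formula in the Output Entropy}

The capacity region $\cC(N)$ of a two-sender MAC $N$ is the convex hull of the non-negative rate pairs that satisfy
\begin{align}
R_1&\leq I(A;Z|B), & R_2&\leq I(B;Z|A), & R_1+R_2&\leq I(AB;Z)
\label{eq:region}
\end{align}
for some independent inputs $A,B$. For any number of senders, the sum capacity $S(N)$ is the largest mutual information between independent inputs and the output \cite{EGK11}. We measure information in nats, which only affects constants, and write $\log$ for the binary logarithm.

A channel is given as a table of rational transition probabilities, and $|N|$ denotes the length of the input in bits. To \emph{compute $S(N)$ to $L$ bits} is to output a number within $2^{-L}$ of it. To \emph{test a rate pair to $L$ bits} is to accept if the pair lies in $\cC(N)$, and to reject if its $\ell_\infty$-distance from $\cC(N)$ is at least $2^{-L}$. We call an integer-valued function $L(n)$ \emph{regular} if it is computable in time $\poly(n,L(n))$ and $L(n)\leq L(n+1)\leq 2L(n)$ for all large $n$. Examples are $\lfloor 3\log n\rfloor$, $n$ and $2^n$.

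\begin{thm}\label{thm:lower}
Assume ETH. There is a constant $c>0$ with the following property. Let $L=L(n)$ be regular, with $L(n)\geq(2+\beta)\log n$ for some $\beta>0$ and all large $n$. For two-sender MACs with at most $n$ letters per input, no algorithm computes the sum capacity to $L$ bits, or tests rate pairs to $L$ bits, in time $L^{cn}|N|^{O(1)}$. This remains true for channels with $O(nL^5)$ output symbols.
\end{thm}

The proof starts from a Boolean formula whose variables are divided into $k$ blocks of $d$ bits. Such grouping is the usual starting point for slightly superexponential lower bounds \cite{LMS18}. Each block is represented by one real number $t_i\in[-1,1]$, and each clause by a polynomial of degree $O(2^d)$. The task is to make these polynomials appear in the mutual information of a channel with only $O(k)$ input letters.

The obstacle is that each output symbol contributes the concave function $\eta(y)=-y\ln y$ of its probability, always with the same sign. We cannot subtract one channel from another to isolate a term of high degree. The way around this is a classical property of the thin-plate spline kernel $|z|^2\ln|z|$ \cite{Duc77}: it is biharmonic away from the origin, so its mean over a small circle is a quadratic function of the radius. If both senders encode the same numbers $t_i$, the probability of an output symbol can be made proportional to $|1+\zeta|^2$, with $\zeta$ a complex affine function of three of the $t_i$. Summing over symbols with different phases cancels every term of degree above two. The quadratic remainder is removed by letting the inputs control the noise in a separate part of the channel, in the spirit of \cite{QS17,LALS20}.

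Modulating the weights of the phases now brings back any chosen polynomial of degree $D$, scaled down by $2^{-O(D)}$. With $L$ bits of precision we can afford $D=\Theta(L)$, and hence blocks of about $\log L$ bits. A channel with $n$ input letters therefore holds a formula with $\Omega(n\log L)$ variables.

\subsection{Can One Beat the Net?}

A net spends about $L$ bits of search on each input probability. The construction above forces only $\log L$ bits, and it turns out that this many suffice.

\begin{thm}\label{thm:upper}
Let $n\geq2$ and $L\geq\log(2n)$. For two-sender MACs with at most $n$ letters per input and any output alphabet, one can compute the sum capacity to $L$ bits, and test rate pairs to $L$ bits, in deterministic time $L^{O(n)}|N|^{O(1)}$.
\end{thm}

The algorithm guesses only the order of magnitude of each input probability. Transition probabilities are non-negative, so this fixes every output probability up to a constant factor. The mutual information is then close to a polynomial of degree $O(L)$, which is maximized by the methods of real algebraic geometry \cite{Ren92,BPR96}. Applying the two theorems with $L=\Theta(\log n)$ settles the case considered in \cite{LALS20}.

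\begin{cor}\label{cor:loglog}
Fix $a>2$. The sum capacity of a two-sender MAC with at most $n$ letters per input can be computed to precision $n^{-a}$ in time $2^{O(n\log\log n)}|N|^{O(1)}$. Under ETH, it cannot be computed to this precision in time $2^{o(n\log\log n)}|N|^{O(1)}$, even for channels with $O(n\log^5 n)$ outputs.
\end{cor}

\subsection{Many Senders with Binary Inputs}

The table of a MAC with $K$ binary inputs has $2^K$ rows, but the optimization has only $K$ real parameters. One might therefore hope for an algorithm that is polynomial in the size of the table. Under ETH, this fails narrowly.

\begin{thm}\label{thm:binary}
For MACs with an arbitrary number of binary-input senders, the sum capacity can be computed to precision $1/|N|$ in time $|N|^{O(\log\log|N|)}$. Under ETH, there is a constant $c>0$ such that it cannot be computed to this precision in time $O(|N|^{c\log\log|N|})$.
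\end{thm}

Thus, under ETH, this problem is neither solvable in polynomial time nor NP-hard under polynomial-time reductions. In particular, no algorithm reaches precision $\eps$ on such channels in time polynomial in $|N|$ and $1/\eps$.

\section{Discussion}

We have determined, assuming ETH and up to constants in the exponent, the time needed to evaluate the Ahlswede--Liao formula at precision $n^{-a}$ with $a>2$, and at all finer regular precisions. The cost exceeds that of the underlying games, and it falls short of the cost of a net. Both facts come from the same feature of the entropy: at a resolution of $L$ bits, it behaves like a piecewise polynomial of degree $\Theta(L)$.

Two restrictions in the lower bound suggest further work. First, the hard channels in Corollary~\ref{cor:loglog} have slightly more outputs than inputs. We do not know whether time $2^{O(n)}$ suffices at inverse-polynomial precision when the output alphabet also has size $O(n)$. Second, a clause in our construction is tested only when both senders choose particular letters, which happens with probability about $n^{-2}$. This is the origin of the condition $a>2$, and we do not determine the complexity at coarser precision.

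\appendix

\section{Preliminaries}\label{app:prelim}

Unless stated otherwise, implied constants are absolute. We write $[k]=\{1,\dots,k\}$. The \emph{norm} of a polynomial is the sum of the absolute values of its coefficients; it is submultiplicative.

\subsection{Entropy}

We define $\eta(y)=-y\ln y$ on $[0,\infty)$, with $\eta(0)=0$, and $h(y)=\eta(y)+\eta(1-y)$ on $[0,1]$. We will use
\begin{align}
\eta(yy')=y\eta(y')+y'\eta(y),\qquad\qquad s-s^2\leq\eta(1-s)\leq s\quad\text{for }s\in[0,1].
\label{eq:eta}
\end{align}
The second statement follows from $\eta(1-s)=s-\sum_{j\geq2}s^j/(j(j-1))$. For a distribution $P$ on $r$ points, the standard comparison of relative entropy with Hellinger distance gives
\begin{align}
\ln r-H(P)\geq\frac1r\sum_z\big(\sqrt{rP(z)}-1\big)^2.
\label{eq:hellinger}
\end{align}
Two distributions on $\cZ$ at total variation distance at most $\tau\leq1/2$ have entropies that differ by at most $\tau\ln|\cZ|+h(\tau)$ \cite{Zha07}. Changing every row of a channel by at most $\tau$ therefore changes each mutual information in \eqref{eq:region} by at most twice this amount. The same holds for the sum capacity with any number of senders.

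\subsection{Complexity}

ETH states that, for some $\delta_0>0$, no deterministic algorithm decides 3SAT on $v$ variables in time $O(2^{\delta_0v})$ \cite{IP01}. Call a CNF formula \emph{sparse} if every clause has one to three literals and every variable occurs at most three times. By the sparsification lemma \cite{IPZ01} and the usual splitting of variables into copies, ETH implies that there is a $\delta>0$ such that satisfiability of sparse formulas on $v$ variables cannot be decided in time $O(2^{\delta v})$.

The algorithm relies on the following case of the decision procedure for the existential theory of the reals.

\begin{thm}[\cite{Ren92,BPR96}]\label{thm:etr}
Given an integer polynomial in $r$ variables, of degree at most $g\geq2$ and with coefficients of at most $b$ bits, one can decide whether it has a real zero using $g^{O(r)}b^{O(1)}$ bit operations.
\end{thm}

\section{Encoding a Formula in a MAC}\label{app:encoding}

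We pass from a formula to a polynomial, from the polynomial to a sum of output entropies, and from this sum to the capacity of a single channel.

\subsection{From Formulas to Polynomials}

A \emph{local polynomial of order $D$} in $k$ variables is a sum
\begin{align}
f(t)=\sum_{c=1}^m f_c(t_{c(1)},t_{c(2)},t_{c(3)}),
\end{align}
where each $f_c$ is a rational polynomial in three variables of degree at most $D$ and norm at most $1$, and each $i\in[k]$ appears at most $D$ times among the $3m$ indices $c(j)$. The three indices of a term need not be distinct. Note that $m\leq kD$. We write $\max f$ for the maximum over $[-1,1]^k$.

\begin{lem}\label{lem:poly}
Let $\psi$ be a sparse formula with at most $kd$ variables, and let $D=30\cdot2^d$. In time $\poly(k,2^d)$ one can construct a local polynomial $f$ of order $D$ in $k$ variables such that $\max f=0$ if $\psi$ is satisfiable, and $\max f\leq-2^{-D}$ otherwise.
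\end{lem}

\begin{proof}
Repeat literals so that every clause has exactly three, and divide the variables into $k$ blocks of at most $d$. Each block then occurs at most $9d\leq D$ times. Let $V=2^d$, and label the points $j/V$, $0\leq j<V$, by the $d$-bit strings.

For each literal, let $\chi$ be the polynomial of degree less than $V$ that equals $1$ at the points whose label, read as an assignment to the literal's block, falsifies it, and equals $0$ at the other points. The polynomials of two opposite literals sum to $1$. The $j$-th Lagrange basis polynomial is $\prod_{j'\neq j}(Vt-j')/(j-j')$, so the norm of $\chi$ is at most
\begin{align}
\sum_{j=0}^{V-1}\frac{(2V)^{V-1}}{j!\,(V-1-j)!}=\frac{(4V)^{V-1}}{(V-1)!}\leq(4e)^V\leq2^{4V}.
\end{align}
Suppose the literals of clause $c$ lie in blocks $c(1),c(2),c(3)$ and have polynomials $\chi_1,\chi_2,\chi_3$. We set
\begin{align}
f_c(t_1,t_2,t_3)=-2^{-24V}\big(\chi_1(t_1)\chi_2(t_2)\chi_3(t_3)\big)^2.
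\end{align}
This has norm at most $1$ and degree less than $6V$. Clearly $f\leq0$, with equality at the point labeled by a satisfying assignment.

Given any $t$, declare a variable in block $i$ false if the polynomial of its positive literal is at least $1/2$ at $t_i$, and true otherwise. Every false literal then has $\chi\geq1/2$. If $\psi$ is unsatisfiable, some clause has three false literals, and hence $f(t)\leq-2^{-24V-6}\leq-2^{-D}$.
\end{proof}

\subsection{From Polynomials to Entropies}

The next lemma is the core of the construction. It writes an arbitrary polynomial, up to a quadratic correction, as an average of $\eta$ with \emph{non-negative} weights. For $\theta=(\theta_0,\dots,\theta_3)$ and $t\in[-1,1]^3$, let
\begin{align}
\zeta=\zeta(\theta,t)=\frac18\Big(e^{\ii\theta_0}+\sum_{j=1}^3t_je^{\ii\theta_j}\Big),\qquad\text{so that }|\zeta|\leq\frac12.
\end{align}
Given an integer $J$, let $\Theta=\{2\pi j/J: 0\leq j<J\}^4$, and let $\E_\theta$ denote the uniform average over $\Theta$.

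\begin{lem}\label{lem:fourier}
Let $g(t)=\sum_\alpha g_\alpha t^\alpha$ be a polynomial in three variables of degree at most $D$ and norm at most $1$, with affine part $g_{\leq1}$. Let $\rho=2^{-4D-3}$ and $J\geq D+3$. There is an explicit function $w\colon\Theta\to[0,2]$ such that, for all $t\in[-1,1]^3$,
\begin{align}
\left|\E_\theta\big[w(\theta)\,\eta(|1+\zeta|^2)\big]+\frac{1+\|t\|_2^2}{32}+\rho\,g_{\leq1}(t)-\rho\,g(t)\right|\leq2^{D+6-J}.
\label{eq:fourier}
\end{align}
\end{lem}

\begin{proof}
We have $(1+\zeta)\ln(1+\zeta)=\sum_{j\geq1}a_j\zeta^j$, with $a_1=1$ and $a_j=(-1)^j/(j(j-1))$ for $j\geq2$. Hence
\begin{align}
\varphi:=-\eta(|1+\zeta|^2)=\sum_{j\geq1}a_j\big(\zeta^j+\bar\zeta\zeta^j+\bar\zeta^j+\zeta\bar\zeta^j\big).
\label{eq:series}
\end{align}
We first average over the full torus, denoting this average by $\langle\cdot\rangle$. Shifting all four angles by the same amount shows that only $\bar\zeta\zeta$ and $\zeta\bar\zeta$ have non-zero mean. Thus
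\begin{align}
\langle\varphi\rangle=2\langle|\zeta|^2\rangle=\frac{1+\|t\|_2^2}{32}.
\label{eq:mean}
\end{align}

Next, let $\alpha=(\alpha_1,\alpha_2,\alpha_3)$ have non-negative integer entries with sum $|\alpha|\geq2$. We compute the Fourier coefficient of $\varphi$ at the frequency $(-1,\alpha_1,\alpha_2,\alpha_3)$. The term $\zeta^j$ contains no negative frequencies. In $\bar\zeta^j$ and $\zeta\bar\zeta^j$, the positive entries of any frequency sum to at most $1$. So only $\bar\zeta\zeta^j$ contributes. To get frequency $-1$ in $\theta_0$, the factor $\bar\zeta$ must supply $e^{-\ii\theta_0}/8$, and $\zeta^j$ must supply no power of $e^{\ii\theta_0}$. This forces $j=|\alpha|$. The resulting coefficient is real, and we obtain
\begin{align}
\Big\langle\varphi\cos\Big(\sum_{j=1}^3\alpha_j\theta_j-\theta_0\Big)\Big\rangle=b_\alpha t^\alpha,
\qquad b_\alpha=\frac{a_{|\alpha|}}{8^{|\alpha|+1}}\,\frac{|\alpha|!}{\alpha_1!\,\alpha_2!\,\alpha_3!}.
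\label{eq:coefficient}
\end{align}
Since $j(j-1)\leq2^j$, we have $|b_\alpha|\geq\rho$ for $2\leq|\alpha|\leq D$. The function
\begin{align}
w(\theta)=1-\rho\sum_{2\leq|\alpha|\leq D}\frac{g_\alpha}{b_\alpha}\cos\Big(\sum_{j=1}^3\alpha_j\theta_j-\theta_0\Big)
\end{align}
therefore takes values in $[0,2]$. By \eqref{eq:mean} and \eqref{eq:coefficient}, the left-hand side of \eqref{eq:fourier} vanishes if $\E_\theta$ is replaced by $\langle\cdot\rangle$.

To compare the two averages, truncate \eqref{eq:series} after $j=M:=J-D-2$. This changes $\varphi$ by at most $3\cdot2^{-M}$. The product of $w$ with the truncated series has degree less than $J$ in each angle, so its two averages agree. The two averages of $w\varphi$ thus differ by at most $12\cdot2^{-M}\leq2^{D+6-J}$.
\end{proof}

We now turn these averages into output entropies. Both senders have the alphabet $\cX=[k]\times\{+,-\}$. For $p\in\mathbb{R}^\cX$, define the linear forms
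\begin{align}
u_i(p)=k(p_{i,+}+p_{i,-}),\qquad x_i(p)=k(p_{i,+}-p_{i,-}).
\end{align}
A probability distribution satisfies $|x_i|\leq u_i\leq k$. A point $t\in[-1,1]^k$ is encoded by the distribution $p^t_{i,\pm}=(1\pm t_i)/(2k)$, for which $u_i=1$ and $x_i=t_i$. We identify each letter with its point mass.

\begin{prop}\label{prop:entropy}
Let $f$ be a local polynomial of order $D$ in $k\geq2$ variables, and let $\ell=\lceil\log(4k)\rceil$. There are MACs $N_1,N_2,N_3$ on $\cX\times\cX$ with $O(kD(D+\ell)^4)$ outputs, a function $G\colon\cX\times\cX\to\mathbb{R}$ with $|G|=O(D+\ell)$, and a rational number $\gamma\geq2^{-O(D)}k^{-2}\ell^{-2}$ with the following property. For independent inputs $A\sim p$ and $B\sim q$, let $Z_j$ be the output of $N_j$, and set
\begin{align}
F(p,q)=H(Z_1)+H(Z_2)+H(Z_3)+\E\,G(A,B).
\end{align}
Then, for all distributions $p,q$ and all $t\in[-1,1]^k$,
\begin{align}
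F(p,q)&\leq\ln(2k^2)+\gamma\big(\max f+2^{-D}/8\big),\label{eq:F-upper}\\
F(p^t,p^t)&\geq\ln(2k^2)+\gamma\big(f(t)-2^{-D}/8\big).\label{eq:F-lower}
\end{align}
The entries of $N_1,N_2,N_3$ and $G$ can be computed to $b$ bits in time polynomial in $k$, $D$, $b$ and the length of $f$.
\end{prop}

The channel $N_3$ carries the polynomial. The other two channels penalize the senders unless both use approximately the same $p^t$. Their role is like that of the matching-pennies gadget in hardness proofs for Nash equilibria \cite{DGP09}.

\begin{proof}
We fix the parameters
\begin{align}
\rho=2^{-4D-3},\quad J=6D+13+\lceil\log(kD)\rceil,\quad\kappa=\frac{\rho\,2^{-D}}{C_0\ell^2D^2},\quad\mu=\frac{\kappa}{k^2},\quad\gamma=\mu\rho,
\end{align}
where $C_0$ is a sufficiently large absolute integer constant. Let $w_c$ be the weight function that Lemma~\ref{lem:fourier} assigns to $f_c$.

\emph{Step 1: Bilinear forms.} For each term $c$ and each $\theta\in\Theta$, define
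\begin{align}
U_c&=\frac13\sum_{j=1}^3u_{c(j)},\qquad
\Lambda_{c,\theta}=U_c+\frac18\Big(e^{\ii\theta_0}U_c+\sum_{j=1}^3e^{\ii\theta_j}x_{c(j)}\Big),\\
Q_{c,\theta}(p,q)&=\re\Big[\Lambda_{c,\theta}(p)\,\overline{\Lambda_{c,\theta}(q)}\Big].
\end{align}
On probability distributions we have $|\Lambda_{c,\theta}-U_c|\leq U_c/2$. So $\Lambda_{c,\theta}$ has modulus in $[U_c/2,3U_c/2]$ and, if it is non-zero, argument in $[-\pi/6,\pi/6]$. It follows that
\begin{align}
\tfrac18U_c(p)U_c(q)\leq Q_{c,\theta}(p,q)\leq\tfrac94U_c(p)U_c(q).
\label{eq:Q}
\end{align}
In particular, the bilinear form $Q_{c,\theta}$ has non-negative coefficients.

Let $Y_c$ be the linear form obtained from the affine part of $f_c$ by replacing the monomial $1$ with $U_c$, and the $j$-th variable with $x_{c(j)}$. Set
\begin{align}
W_c(p,q)&=\frac1{32}\Big(U_c(p)U_c(q)+\sum_{j=1}^3x_{c(j)}(p)\,x_{c(j)}(q)\Big)+\rho\,Y_c(p)U_c(q),\\
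\Phi_c(p,q)&=\E_\theta\big[w_c(\theta)\,\eta(Q_{c,\theta}(p,q))\big]+W_c(p,q).
\end{align}
On distributions, $|W_c(p,q)|\leq U_c(p)U_c(q)$. At $p=q=p^t$ we have $Q_{c,\theta}=|1+\zeta|^2$, with $\zeta$ evaluated at $(t_{c(1)},t_{c(2)},t_{c(3)})$. Lemma~\ref{lem:fourier} and the choice of $J$ therefore give
\begin{align}
\Big|\sum_c\Phi_c(p^t,p^t)-\rho f(t)\Big|\leq kD\,2^{D+6-J}\leq\rho\,2^{-D}/16.
\label{eq:diagonal}
\end{align}

\emph{Step 2: The channels.} On inputs $a=(i,\sigma)$ and $b=(i',\sigma')$, the channel $N_1$ outputs $i$. The channel $N_2$ outputs $(i,\sigma)$ or $(i',-\sigma')$, each with probability $1/2$. The channel $N_3$ outputs the symbol $(c,\theta)$ with probability
\begin{align}
\mu J^{-4}w_c(\theta)\,Q_{c,\theta}(a,b),
\end{align}
and a further symbol $\perp$ with the remaining probability $1-s(a,b)$. Here $s=\mu\sum_c\E_\theta[w_cQ_{c,\theta}]$ is bilinear. For a given letter $a$, the number $U_c(a)$ is at most $k$ and is non-zero for at most $D$ terms $c$. By \eqref{eq:Q}, $s(a,b)\leq\frac92\kappa D\leq1$, so $N_3$ is a valid channel.

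Let $G$ be the bilinear form
\begin{align}
G=\mu\sum_cW_c-\sum_{c,\theta}\eta\big(\mu J^{-4}w_c(\theta)\big)\,Q_{c,\theta}-s.
\end{align}
Since $\eta$ is increasing on $[0,2\mu J^{-4}]$, the same count of terms gives $|G(a,b)|\leq2+\ln(J^4/\mu)=O(D+\ell)$. The claims about the number of outputs, the size of $\gamma$ and the computation of the entries are immediate from the definitions.

By the first identity in \eqref{eq:eta}, $H(Z_3)+G(p,q)=\mu\sum_c\Phi_c+\eta(1-s)-s$. Writing $\Pi=\ln(2k^2)-H(Z_1)-H(Z_2)$, we obtain
\begin{align}
F=\ln(2k^2)-\Pi+\mu\sum_c\Phi_c+\eta(1-s)-s.
\label{eq:F}
\end{align}

\emph{Step 3: The lower bound.} At $p=q=p^t$, both $Z_1$ and $Z_2$ are uniform, so $\Pi=0$. Moreover, $s\leq\frac92\mu kD$, and hence
\begin{align}
s^2\leq21\kappa D^2\mu\leq\gamma\,2^{-D}/16.
\end{align}
Now \eqref{eq:F-lower} follows from \eqref{eq:eta}, \eqref{eq:diagonal} and \eqref{eq:F}.

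\emph{Step 4: The upper bound.} Let $p,q$ be arbitrary distributions, and put $y_{i,\sigma}=k(p_{i,\sigma}+q_{i,-\sigma})$. Then $\Pr(Z_1=i)=u_i(p)/k$ and $\Pr(Z_2=(i,\sigma))=y_{i,\sigma}/(2k)$. We measure the deviation of block $i$ by
\begin{align}
\xi_i=\max\big\{|u_i(p)-1|,\ |y_{i,+}-1|,\ |y_{i,-}-1|\big\}\leq2k.
\end{align}
If $y\geq0$ and $\xi=|y-1|$, then $(\sqrt y-1)^2\geq\xi^2/(2(2+\xi))\geq\min\{\xi,\xi^2\}/6$. Thus \eqref{eq:hellinger} gives
\begin{align}
\Pi\geq\frac1{12k}\sum_{i=1}^k\min\{\xi_i,\xi_i^2\}.
\label{eq:penalty}
\end{align}

Let $t_i$ be the point of $[-1,1]$ closest to $x_i(p)$. Since $|x_i(p)|\leq u_i(p)$, we have $|x_i(p)-t_i|\leq\xi_i$. Furthermore,
\begin{align}
y_{i,+}+y_{i,-}=u_i(p)+u_i(q),\qquad y_{i,+}-y_{i,-}=x_i(p)-x_i(q).
\end{align}
Hence $u_i(p)$ and $u_i(q)$ are within $3\xi_i$ of $1$, while $x_i(p)$ and $x_i(q)$ are within $3\xi_i$ of $t_i$.

Fix a term $c$ and let $\xi=\max_j\xi_{c(j)}$. We claim that, for an absolute constant $C_1$ that does not depend on $C_0$,
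\begin{align}
|\Phi_c(p,q)-\Phi_c(p^t,p^t)|\leq C_1\ell\,(\xi+\xi^2).
\label{eq:stability}
\end{align}
Suppose first that $\xi\leq1/6$. Then $U_c(p),U_c(q)\in[1/2,3/2]$. By \eqref{eq:Q}, the values of $Q_{c,\theta}$ at $(p,q)$ and at $(p^t,p^t)$ lie in $[1/32,6]$, where $\eta$ is Lipschitz. Both $Q_{c,\theta}$ and $W_c$ are bilinear in the $u_{c(j)}$ and $x_{c(j)}$ with bounded coefficients, so they change by $O(\xi)$ between these two points. This proves \eqref{eq:stability} in the first case.

Suppose now that $\xi>1/6$. Then $U_c(p),U_c(q)\leq9\xi$, so $Q_{c,\theta}(p,q)$ and $W_c(p,q)$ are $O(\xi^2)$. As $Q_{c,\theta}\leq9k^2/4$, we get $|\eta(Q_{c,\theta})|\leq1+Q_{c,\theta}\ln(9k^2/4)=O(\ell\xi^2)$. Since $\Phi_c(p^t,p^t)=O(1)=O(\xi^2)$, the claim follows in this case too.

Each block occurs in at most $D$ terms. With $T=C_1\mu\ell D$, the relations \eqref{eq:eta}, \eqref{eq:F}, \eqref{eq:penalty} and \eqref{eq:stability} therefore yield
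\begin{align}
F(p,q)\leq\ln(2k^2)+\mu\sum_c\Phi_c(p^t,p^t)+\sum_{i=1}^k\left[T(\xi_i+\xi_i^2)-\frac{\min\{\xi_i,\xi_i^2\}}{12k}\right].
\end{align}
For large $C_0$ we have $36Tk^2=36C_1\kappa\ell D\leq1$. If $\xi_i\geq1$, then $\xi_i+\xi_i^2\leq3k\xi_i$, so the $i$-th bracket is non-positive. If $\xi_i<1$, the bracket is at most $2T\xi_i-\xi_i^2/(12k)\leq12T^2k$. The last sum is thus at most
\begin{align}
12T^2k^2=12C_1^2\ell^2D^2\kappa\mu\leq\gamma\,2^{-D}/16
\end{align}
for large $C_0$. Together with \eqref{eq:diagonal}, this proves \eqref{eq:F-upper}.
\end{proof}

\subsection{From Entropies to Capacities}

It remains to realize the term $\E\,G$ and to cancel the conditional entropies of the three channels. One extra input bit does both.

\begin{lem}\label{lem:capacity}
Let $N_1,N_2,N_3$ be MACs with the same senders and input alphabets, and with output alphabets $\cZ_j$. Let $G$ be a real function of the input tuple, and let $F=\sum_jH(Z_j)+\E\,G$, regarded as a function on product input distributions. Let $\Gamma\geq\max|G|+\sum_j\ln|\cZ_j|$ be a positive integer, and put $\lambda=1/(16\Gamma)$. There is a MAC $N$ with one additional binary sender and $2+\sum_j|\cZ_j|$ outputs such that
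\begin{align}
S(N)=\tfrac14+\lambda\max F.
\label{eq:S}
\end{align}
For two senders, one may instead double both input alphabets and add no sender. In that case \eqref{eq:S} holds as well, and some optimal input makes both conditional mutual informations in \eqref{eq:region} at least $S(N)/2$.
\end{lem}

\begin{proof}
Let $\mathbf a$ be the original input tuple and $\sigma\in\{\pm1\}$ the additional bit. Define $r(\mathbf a)\in(0,1/2)$ by
\begin{align}
(1-3\lambda)\big(\ln2-h(r(\mathbf a))\big)=\frac14+\lambda\Big(G(\mathbf a)+\sum_jH(N_j(\cdot|\mathbf a))\Big).
\label{eq:noise}
\end{align}
The right-hand side lies in $[3/16,5/16]$, and $1-3\lambda\geq13/16$. Hence $r(\mathbf a)$ exists, is unique, and is bounded away from $0$ and $1/2$.

For each $j\in\{1,2,3\}$, the channel $N$ outputs $(j,Z_j)$ with probability $\lambda$. With the remaining probability it outputs $(0,Z_0)$, where $Z_0$ is $\sigma$ flipped with probability $r(\mathbf a)$. The first coordinate of the output is independent of the inputs, so every mutual information of $N$ is the weighted sum of those of its four parts. By \eqref{eq:noise}, the mutual information between all inputs and the output is
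\begin{align}
&\lambda\sum_j\big(H(Z_j)-\E\,H(N_j(\cdot|\mathbf a))\big)+(1-3\lambda)\big(H(Z_0)-\E\,h(r(\mathbf a))\big)\notag\\
&\qquad=\frac14+\lambda F-(1-3\lambda)\big(\ln2-H(Z_0)\big).
\end{align}
The subtracted term is non-negative. It vanishes when $\sigma$ is uniform and independent of $\mathbf a$, which proves \eqref{eq:S}.

In the two-sender variant, each sender has a bit $\sigma_1$ or $\sigma_2$ in addition to the original letter, and we set $\sigma=\sigma_1\sigma_2$. The same calculation applies, with $F$ evaluated on the marginals of the original letters. Take these marginals optimal, and take both bits uniform and independent of everything else. The part $Z_0$ alone then contributes at least $3/16$ to each conditional mutual information, whereas $S(N)\leq5/16$.
\end{proof}

\section{Hardness of Computing the Capacity}\label{app:hardness}

\subsection{The Reduction}

\begin{prop}\label{prop:reduction}
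There is an absolute constant $C\geq1$ with the following property. Let $k\geq2$ and $d\geq1$, let $\psi$ be a sparse formula with at most $kd$ variables, and set
\begin{align}
\eps=2^{-C2^d}\,k^{-2}(\log k)^{-3}.
\end{align}
One can construct a rational MAC $N$ with $O(k2^d(2^d+\log k)^4)$ outputs, and a rational $R>0$, such that $S(N)\geq2R$ if $\psi$ is satisfiable and $S(N)\leq2R-\eps$ otherwise. The channel may be taken in either of two forms:
\begin{enumerate}
\item[(a)] It has two senders with $4k$ letters each, and is constructed in time $\poly(k,2^d)$. If $\psi$ is satisfiable, then also $(R,R)\in\cC(N)$.
\item[(b)] It has $2k+1$ binary senders, and is constructed in time $4^k\poly(k,2^d)$.
\end{enumerate}
\end{prop}

\begin{proof}
Apply Lemma~\ref{lem:poly} and then Proposition~\ref{prop:entropy}. For (a), apply the two-sender form of Lemma~\ref{lem:capacity}, with $\Gamma=O(D+\ell)$.

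For (b), first replace the two senders by $2k$ binary senders with inputs $\sigma_1,\dots,\sigma_k$ and $\sigma'_1,\dots,\sigma'_k$. The new version of $N_j$ draws $i,i'\in[k]$ uniformly and independently, and applies the old one to $a=(i,\sigma_i)$ and $b=(i',\sigma'_{i'})$. The function $G$ is averaged over $i,i'$ in the same way. If the inputs are independent with mean vectors $t$ and $t'$, then $(a,b)\sim p^t\times p^{t'}$. The new objective is therefore $F(p^t,p^{t'})$, and both \eqref{eq:F-upper} and \eqref{eq:F-lower} apply to it. Now use Lemma~\ref{lem:capacity} with an additional sender.

In both cases, put
\begin{align}
S_0=\tfrac14+\lambda\ln(2k^2),\qquad\Delta=\lambda\gamma\,2^{-D}\geq2^{-O(D)}k^{-2}\ell^{-3}.
\end{align}
The resulting channel has sum capacity at least $S_0-\Delta/8$ if $\psi$ is satisfiable, and at most $S_0-7\Delta/8$ otherwise.

Each of its entries can be computed to any precision in polynomial time. This includes $r(\mathbf a)$, because $h^{-1}$ is Lipschitz on the relevant range. Round each row to a rational probability vector, so that the relevant mutual informations change by at most $\Delta/16$. By Appendix~\ref{app:prelim}, $O(D+\ell)$ bits per entry suffice. Call the rounded channel $N$, and choose a rational $R$ with
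\begin{align}
S_0-\tfrac38\Delta\leq2R\leq S_0-\tfrac14\Delta.
\end{align}
If $\psi$ is unsatisfiable, then $S(N)\leq S_0-13\Delta/16\leq2R-7\Delta/16$. This is at most $2R-\eps$ for large $C$. If $\psi$ is satisfiable, then $S(N)\geq S_0-3\Delta/16\geq2R$. In case (a), the input from Lemma~\ref{lem:capacity} achieves this bound and makes both conditional mutual informations at least $S_0/2-\Delta/8\geq R$. Hence $(R,R)\in\cC(N)$.
\end{proof}

\subsection{Consequences of the Exponential Time Hypothesis}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose a rational $c_0>0$ with $Cc_0<\beta/(2+\beta)$, and let $d(k)=\lfloor\log(c_0L(4k))\rfloor$. With $d=d(k)$ and $L=L(4k)$, the gap in Proposition~\ref{prop:reduction} satisfies
\begin{align}
\log(1/\eps)\leq Cc_0L+2\log k+3\log\log k\leq L-2
\end{align}
for all $k\geq k_0$, where $k_0$ is a constant depending on the function $L$. Computing $S(N)$ to $L$ bits therefore decides whether $\psi$ is satisfiable. So does testing $(R,R)$ to $L$ bits, since in the unsatisfiable case its distance from $\cC(N)$ is at least $\eps/2$. The channel has $n=4k$ letters per input and $O(nL^5)$ outputs.

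Given a sparse formula with $v$ variables, take the least $k\geq k_0$ with $kd(k)\geq v$. Both $k$ and $d=d(k)$ tend to infinity with $v$. Regularity gives $d(k)\leq d(k-1)+4$, so the minimality of $k$ implies $kd\leq2v$ for large $v$. We also have $\log L\leq2d$ for large $v$. Consequently
\begin{align}
L^{cn}\leq2^{8ckd}\leq2^{16cv}.
\end{align}
The time to find $k$ and to construct the channel, and hence also $|N|$, is $\poly(k,2^d)=2^{o(v)}$. An algorithm with running time $L^{cn}|N|^{O(1)}$ would thus decide sparse satisfiability in time $2^{16cv+o(v)}$. For $c<\delta/16$, this contradicts ETH.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:binary}]
Let $d(k)=\lfloor\log(k/(2C))\rfloor$. Given a sparse formula with a large number $v$ of variables, take the least $k$ with $kd(k)\geq v$, so that $k\log k=(1+o(1))v$. Proposition~\ref{prop:reduction}(b) produces, in time $2^{O(k)}=2^{o(v)}$, a channel with $2^{2k+1}\leq|N|\leq2^{3k}$ and
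\begin{align}
\eps\geq2^{-k/2}k^{-2}(\log k)^{-3}\geq4/|N|.
\end{align}
Precision $1/|N|$ therefore suffices to decide satisfiability. Since $|N|^{c\log\log|N|}\leq2^{3ck\log(3k)}\leq2^{4cv}$, any $c<\delta/4$ contradicts ETH.
\end{proof}

\begin{rem}
For fixed $n$, the algorithm of Theorem~\ref{thm:upper} is polynomial in $|N|$ and $L$, with degree $O(n)$. Under ETH, this degree must grow linearly with $n$. Indeed, Proposition~\ref{prop:reduction}(a) with $k=\lfloor n/4\rfloor$ and $d=\lceil v/k\rceil$ runs in time $2^{O(v/k)}$ and gives $|N|+L=2^{O(v/k)}$. Hence, for some $c>0$ and every sufficiently large fixed $n$, time $O((|N|+L)^{cn})$ is impossible.
\end{rem}

\section{A Matching Algorithm}\label{app:algorithm}

We treat any number of senders at once.

\begin{prop}\label{prop:algorithm}
Let $N$ have $K\geq2$ senders with at most $n\geq2$ letters each, and let $L\geq\log(Kn)$. Let $\Psi$ be the mutual information between all inputs and the output. For $K=2$, we also allow
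\begin{align}
\Psi=\nu I(AB;Z)+(1-\nu)I(A;Z|B),
\end{align}
where $\nu\in[0,1]$ is a rational number with $O(L)$ bits. The maximum of $\Psi$ over product distributions can be computed to $L$ bits in time $(KL)^{O(Kn)}|N|^{O(1)}$.
\end{prop}

\begin{proof}
As a function of the at most $Kn$ input probabilities, $\Psi$ has the form
\begin{align}
\Psi=\sum_jc_j\,\eta(P_j)-\sum_{\mathbf a}\Pr(\mathbf a)\,H(N(\cdot|\mathbf a)),\qquad\text{where }\sum_jc_jP_j=1.
\label{eq:Psi}
\end{align}
The $P_j$ are the output probabilities $\Pr(z)$ and, in the weighted case, the conditional probabilities $\Pr(z|b)=\sum_ap_aN(z|a,b)$. The corresponding weights $c_j$ are $\nu$ and $(1-\nu)q_b$, with $\nu=1$ in the unweighted case. Each $P_j$ is a polynomial of degree at most $K$ with non-negative rational coefficients. We omit those that are identically zero.

The function $\Psi$ is non-negative, is at most $K\ln n$, and is concave in each sender's distribution separately. Mixing every sender's distribution with the uniform one, with weight $\tau$, therefore lowers $\Psi$ by at most $\tau K^2\ln n$. Take $\tau=2^{-L-2}/(K^2n)$. At a cost of $2^{-L-2}$, we may then assume that every input probability is at least $\tau/n=2^{-O(L)}$.

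Cover $[\tau/n,1]$ by $O(KL)$ intervals of the form $[y,(1+1/K)y]$, where each $y$ is $\tau/n$ times a power of $1+1/K$. Choosing one interval for each input probability gives $(KL)^{O(Kn)}$ boxes. Fix a box, and let $P_j^0>0$ be the value of $P_j$ at its lowest corner. As the coefficients of $P_j$ are non-negative, $P_j^0\leq P_j\leq3P_j^0$ throughout the box. Hence
\begin{align}
\ln P_j=\ln(3P_j^0)-\sum_{i\geq1}\frac1i\Big(1-\frac{P_j}{3P_j^0}\Big)^i,\qquad0\leq1-\frac{P_j}{3P_j^0}\leq\frac23.
\end{align}
Truncate this series after $O(L)$ terms, and round the constants $\ln(3P_j^0)$ and $H(N(\cdot|\mathbf a))$ to precision $2^{-L-O(1)}$. Substituting into \eqref{eq:Psi} gives a rational polynomial $\widetilde\Psi$ of degree $O(KL)$. Since $\sum_jc_jP_j=1$, the errors do not accumulate over the output alphabet. We thus obtain $|\Psi-\widetilde\Psi|\leq2^{-L-2}$ at every product distribution in the box.

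The polynomial $\widetilde\Psi$ has $(KL)^{O(Kn)}$ monomials. Its coefficients have a common denominator and numerators of length $\poly(|N|,K,L)$, and it can be expanded within the stated time.

For a rational threshold $y$, consider whether the box contains a product distribution with $\widetilde\Psi\geq y$. Turn each of the $O(Kn)$ inequalities into an equation by introducing a squared slack variable. Then add up the squares of all equations, including the normalizations, and clear denominators. The result is a single integer polynomial of degree $O(KL)$ in $O(Kn)$ variables, to which Theorem~\ref{thm:etr} applies.

With $O(L)$ steps of bisection in $y$, we either find that the box contains no product distribution, or find the maximum of $\widetilde\Psi$ on it to within $2^{-L-2}$. The largest value over all boxes is within $2^{-L}$ of $\max\Psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
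The statement about the sum capacity is the case $K=2$ of Proposition~\ref{prop:algorithm}. To test a non-negative pair $(R_1,R_2)$, we may assume $R_1,R_2\leq\ln n$, up to an additive constant, since a pair with a larger entry can be rejected at once. For $\omega\in[0,1]$, let
\begin{align}
g(\omega)=\omega R_1+(1-\omega)R_2-\max_{(R_1',R_2')\in\cC(N)}\big(\omega R_1'+(1-\omega)R_2'\big).
\end{align}
This function is concave and $O(\log n)$-Lipschitz. The region $\cC(N)$ is compact, convex, and closed under decreasing a rate towards zero. So $\max g\leq0$ if the pair lies in $\cC(N)$, and otherwise $\max g$ equals its $\ell_\infty$-distance from $\cC(N)$.

For $\omega\geq1/2$, the inner maximum is attained at a corner $(I(A;Z|B),I(B;Z))$ of one of the pentagons \eqref{eq:region}. It therefore equals $\omega\max\Psi$, with $\nu=(1-\omega)/\omega$. For $\omega\leq1/2$ we exchange the senders. Thus Proposition~\ref{prop:algorithm} evaluates $g$ to within any $\eps=2^{-O(L)}$, at any rational $\omega$ with $O(L)$ bits.

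We maximize $g$ by ternary search. In each round, estimate $g$ at the two trisection points of the current interval, and discard the outer third next to the smaller estimate. By concavity, this lowers the maximum over the interval by at most $2\eps$. After $O(L)$ rounds with $\eps=2^{-2L-O(1)}$, the Lipschitz bound determines $\max g$ to within $2^{-L-2}$. This decides the test.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:binary}]
The table has $2^K$ rows, so $K\leq\log|N|$. Apply Proposition~\ref{prop:algorithm} with $n=2$ and $L=\lceil\log|N|\rceil+1$. The running time is $L^{O(L)}|N|^{O(1)}=|N|^{O(\log\log|N|)}$.
\end{proof}

\end{document}
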